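# The Limits of Circulant Permutation for Minner Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Hood and Wong showed that circulant permutation lowers the variance of the two Minner estimators of set overlap, by a factor of at most about 2 for large sparse sets. They suggested extending the method to estimators that stop at the $r$-th element of the sketched set. We prove a sharp asymptotic variance lower bound for this whole family, and construct estimators that approach it. With all $D$ shifts, the best gain over independent permutations is $\frac12\ln(1/p)+O(1)$ for $r=1$ and $\Theta(p^{-(r-1)/(r+1)})$ for $r\ge2$. Here $p$ is the sketched set's share of the union. We also show, for $D\ge5$, that circulant permutation never increases the variance of a monotone estimator if and only if $D$ is prime.

## 1 Introduction

Let $\mathcal S_1,\mathcal S_2\subseteq[D]$ have sizes $f_1,f_2$, overlap $a$, and union size $f=f_1+f_2-a$. In asymmetric hashing we know $\mathcal S_1$ and $f_2$, hold a MinHash sketch [2] of $\mathcal S_2$, and want to estimate $a$. Three lines of work bear on how accurately this can be done.

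**Dependent hashes:** CMinHash [10] and SuperMinHash [4] keep the usual estimator and correlate the hashes. On large sparse sets, each reduces the variance by a factor of up to about 2.

**Better estimators for independent hashes:** Maximum likelihood and control variates extract more from an unchanged sketch [1, 9].

**Theory of stratified sampling:** Latin hypercube sampling removes the additive part of the variance [13], and never harms a monotone integrand [11]. Hakimi [7] extends the first fact to a given estimating equation.

This paper connects the first two lines, using an analogue of the third. Once the hashes are dependent the best estimator changes, and the change can be worth an unbounded factor.

### 1.1 Related Work

CMinHash relabels $[D]$ by a uniform permutation $\sigma$. It then uses $K\le D$ shifts $\pi_{\to t}(j)=\pi(j-t \bmod D)$ of an independent uniform permutation $\pi$. Following Kang, Hood and Wong [8], we read each shift as an order in which the elements are drawn.

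Let $y_t$ indicate that the first element of $\mathcal S_2$ drawn at shift $t$ lies in $\mathcal S_1$. Let $m_t$ count the elements of $\mathcal S_1$ drawn before it. The Minner estimators [1], in the form used in [8], are $f_2\bar y$ and $f_1-(f_2+1)\bar m$. Under independent permutations, their variances for large sets are asymptotic to $V_y/K$ and $V_m/K$, where
$$V_y=a(f_2-a),\qquad V_m=(f_1-a)f .$$
Corollary 1 and Theorem 4 of [8] show that circulant permutation multiplies both by approximately
$$1-\frac{K-1}{2D-f_2}.\tag{1}$$
That paper closes by proposing a general family: stop at the $r$-th success, process the failures in any way, and skip the neutral draws. It does not optimize over this family.

### 1.2 Our Contributions And Paper Organization

**Contribution One:** We prove a **sharp variance lower bound for the whole family** (Theorem 2). It is a two-point bound in the style of Chapman and Robbins [3], adapted to dependent shifts.

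**Contribution Two:** We give **estimators that approach the bound without knowing $a$** (Theorem 3), and evaluate the optimal gain (Theorem 4). It improves on (1) whenever $K/D$ has a positive limit, and is unbounded at $K=D$. Weighting each $y_t$ by $1/(m_t+\sqrt{f_1/f_2})$ already gives the optimal logarithmic gain for $r=1$.

**Contribution Three:** We determine **the dimensions in which circulant permutation never harms a monotone estimator** (Theorem 1). This result is not asymptotic.

Section 2 treats general statistics, Section 3 treats asymmetric hashing, and Section 4 discusses the scope of the results. The appendices contain the proofs.

## 2 Circulant Permutation in Detail

Give each element one of at most four types, and let $n_x$ be the number of type $x$. The *draw sequence* $w^t$ lists the types in the order drawn at shift $t$. Each $w^t$ is a uniformly random arrangement.

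A *statistic* is a real function $g$ of the draw sequence. Write $\bar g=K^{-1}\sum_t g(w^t)$ and $V(g)=\operatorname{Var}g(w^1)$, and define
$$V_{\rm add}(g)=(D-1)\sum_{x:\,n_x>0}\frac1{n_x}\sum_{i=1}^D\operatorname{Cov}\big(g,\mathbf 1\{w_i=x\}\big)^2 .$$

**Lemma 1.** For every statistic and every $K\le D$, with an absolute implied constant,
$$K\operatorname{Var}(\bar g)=V(g)-\frac{K-1}{D-1}V_{\rm add}(g)+O\!\left(\frac{V(g)}D\right).$$

This is the analogue of Stein's formula [13]. Its uniformity in $g$ lets us optimize over statistics in Section 3.

The remainder leaves open whether the variance can increase. To study this, take the three symbols of the location vector in [8, 10]: success $O$, neutral $-$, and failure $\times$. Order them as $O\succ-\succ\times$.

**Definition 1.** A statistic $g$ is *increasing* if swapping two draws to put the larger symbol first never decreases it. It is *monotone* if $g$ or $-g$ is increasing.

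The collision indicator is monotone. So is every monotone function of the number of $\times$ before the $r$-th $O$.

**Theorem 1.** Let $D\ge5$. The inequality $\operatorname{Var}(\bar g)\le V(g)/K$ holds for all symbol counts, all monotone $g$, and all $K\le D$ if and only if $D$ is prime. More precisely:

1. If $\gcd(\Delta,D)=1$ and $g$ is monotone, then $\operatorname{Cov}(g(w^s),g(w^{s+\Delta}))\le0$.
2. If $D$ is composite, the inequality fails at $K=D$ for some monotone $g$. For $D\ge10$, this $g$ can be a threshold of the count $m_t$.

Appendix A proves Lemma 1 and Theorem 1.

## 3 Applying the Variance Formula to Asymmetric Hashing

Give type 1 to $\mathcal S_1\cap\mathcal S_2$, type 2 to $\mathcal S_2\setminus\mathcal S_1$, type 3 to $\mathcal S_1\setminus\mathcal S_2$, and type 0 to the rest. Types 1 and 2 are the successes $O$.

**Definition 2.** Delete the zeros from a draw sequence to get $z_0,\dots,z_{f-1}$. The *$r$-record* is the prefix $\zeta=(z_0,\dots,z_{T-1})$ ending at the $r$-th $O$.

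For example, the draws $0,3,0,3,1,3,2,\dots$ have 1-record $(3,3,1)$ and 2-record $(3,3,1,3,2)$. The 1-record is equivalent to $(y_t,m_t)$. The $r$-record can be computed from $\mathcal S_1$ and the $r$ smallest hash values of $\mathcal S_2$.

Throughout this section $r$ is fixed, $D,f\to\infty$, and
$$\frac KD\to\gamma\in[0,1],\qquad \frac fD\to\rho\in[0,1),\qquad \frac{n_x}f\to\alpha_x>0\quad(x=1,2,3).$$
This includes sparse sets ($\rho=0$) and dense sets. Put $p=\alpha_1+\alpha_2=\lim f_2/f$.

### 3.1 A lower bound for every statistic of the record

*How small can the variance be if each record may be processed arbitrarily?*

**Definition 3.** Let $q_k=\mathbb P(\mathrm{Bin}(k,p)<r)$ for $k\ge0$, so that $\sum_kq_k=r/p$. Define the matrix $G$ by
$$\sum_{j,k\ge0}G_{jk}x^jy^k=\frac1{(1-x)+(1-y)-\rho(1-x)(1-y)}.\tag{2}$$
For sequences $b$ with $\sum b_k^2/q_k<\infty$, put
$$\mathcal Q(b)=\sum_k\frac{b_k^2}{q_k}-\gamma\, b^{\top}Gb,\qquad 
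\mathcal E_r=\frac pr\,\sup_{b\ne0}\frac{(\sum_k b_k)^2}{\mathcal Q(b)}.$$

Appendix B.1 shows that $\mathcal Q$ is positive definite and $\mathcal E_r$ is finite. Let $V_*=(1/V_y+1/V_m)^{-1}$. Write $\mathbb E_a$ for expectation at overlap $a$, with $D,f_1,f_2$ held fixed.

**Theorem 2.** Let $g=g_D$ be any statistics of the $r$-record with $\mathbb E_{a+1}g-\mathbb E_ag=1$. Then
$$\operatorname{Var}_a(\bar g)\ge(1-o(1))\,\frac{V_*}{rK\,\mathcal E_r}.$$
If $g$ does not distinguish types 1 and 2, so that it uses only counts, the bound holds with $V_m$ in place of $V_*$. Both bounds are sharp.

Every unbiased statistic satisfies the hypothesis, which also allows $g$ to be tuned to the true $a$. Call an estimator $\hat a$ *regular* if $\mathbb E_a(\hat a-\bar g)^2=o(f^2/K)$ for some such $g$. By the triangle inequality, the bound holds for every regular estimator.

For independent permutations the same proof applies with $\gamma=0$, where $\mathcal E_r=1$. So $\mathcal E_r$ is the gain of the best circulant estimator over the best independent one.

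### 3.2 Estimators that approach the bound

*Can the bound be approached when $a$ is unknown?*

We use weighted unbiased estimating equations, in the spirit of Godambe [6]. Among $z_0,\dots,z_{k-1}$, let $N_k$ count the successes and $N_k'$ the letters of type 1. Put
$$
\begin{aligned}
W_k&=\mathbf 1\{k<T,\ z_k\in\{1,2\}\},\\
Y_k&=W_k\big[(f_2-N_k)\mathbf 1\{z_k=1\}+N_k'\big],\\
M_k&=(f_1+f_2-k)W_k-(f_2-N_k)\mathbf 1\{k<T\}.
\end{aligned}
$$
Conditioning on $z_0,\dots,z_{k-1}$ gives $\mathbb E_aY_k=\mathbb E_aM_k=a\,\mathbb E_aW_k$ for every $a$. For weights $h_k$ and $\omega\in[0,1]$, define
$$\hat a_{h,\omega}=\frac{\sum_kh_k\big(\omega\bar Y_k+(1-\omega)\bar M_k\big)}{\sum_kh_k\bar W_k}.\tag{3}$$
When $r=1$ and $h\equiv1$, the choices $\omega=1$ and $\omega=0$ give exactly the two Minner estimators.

For an integer $R\ge1$, the estimator $\hat a_R$ has three steps.

1. Compute the pilot $f_2\bar y$. Substitute it for $a$ to estimate $p$, $\rho$ and $\omega=V_m/(V_y+V_m)$. Use $K/D$ for $\gamma$.
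2. With these values, solve $h_k-\gamma\sum_{j<R}G_{kj}q_jh_j=1$ for $0\le k<R$. Set $h_k=0$ for $k\ge R$.
3. Return (3), clipped to $[0,f_2]$. Return 0 if any step is undefined.

**Theorem 3.** Suppose also that $\gamma>0$ and $f/\log D\to\infty$. For each fixed $R$, the estimator $\hat a_R$ is regular and
$$\mathbb E_a(\hat a_R-a)^2=(1+o(1))\frac{V_*}{rK\,\mathcal E_{r,R}},$$
where $\mathcal E_{r,R}\uparrow\mathcal E_r$ as $R\to\infty$.

### 3.3 The size of the gain

**Theorem 4.**

1. Let $A_{-1}=0$, $A_0=1$ and $A_{j+1}=(2-\rho p)A_j-(1-p)A_{j-1}$. Then
$$\mathcal E_1=\sum_{j\ge0}\frac{\gamma^j}{A_j}.$$
2. Let $\gamma=1$, and fix $\rho$ and $r$. As $p\to0$,
$$\mathcal E_1=\tfrac12\ln(1/p)+O(1),\qquad \mathcal E_r=\Theta\big(p^{-(r-1)/(r+1)}\big)\quad(r\ge2).$$
3. If $\gamma<1$, then $\mathcal E_r\le1/(1-\gamma)$ for every $r$.

The gain given by (1) is $\sum_j\gamma^j/A_1^{\,j}$. Since $0<A_j<A_1^{\,j}$ for $j\ge2$, it is optimal to first order in $\gamma$ and strictly suboptimal for every $\gamma>0$.

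For sparse sets and $K=D$, (1) gives a gain of 2 for every $p$. The series gives about $2.40$ at $p=1/4$ and $3.68$ at $p=1/100$. Stopping at the second success raises the gain to order $p^{-1/3}$.

**Corollary 1.** Let $\gamma=1$, $f/\log D\to\infty$ and $L=\sqrt{f_1/f_2}$. The estimator
$$\hat a=f_2\,\frac{\sum_t y_t/(m_t+L)}{\sum_t1/(m_t+L)}$$
has mean square error $(1+o(1))V_y/(K\mathcal E')$, where $\mathcal E'=\frac12\ln(1/p)+O(1)$ as $p\to0$.

Appendix B proves the results of this section.

## 4 Discussion and Conclusion

Under independent permutations $m_t$ is independent of $y_t$, so weighting $y_t$ by $m_t$ only adds noise. Under all $D$ shifts, each element of $\mathcal S_2$ takes each rank exactly once. At early ranks it is almost certain to be the first success, so shifts with a small count sample $\mathcal S_2$ almost evenly. The weights favor these shifts. The gain stays finite because the count is a noisy measure of rank, and $G$ describes this noise.

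The factor 2 in [8] therefore comes from equal weighting, and $\mathcal E_r$ is the limit of the framework. Theorem 1 adds that the guarantee of no harm extends to all monotone statistics of the location vector once the dimension is padded to a prime.

**Limitations:** Section 3 is asymptotic, and we report no experiments. Large gains need $K$ close to $D$. The lower bound covers regular estimators built from records, and does not cover arbitrary decoders. For example, at $K=D$ a decoder that reads the hash values and knows both permutations can recover $\mathcal S_2$.

## A Appendix: Circulant Permutation for General Statistics

Let $\vec x$ be the vector of types after applying $\sigma$, and let $\kappa$ be the rotation $j\mapsto j+1$. Then $w^t=\vec x\circ\kappa^t\circ\pi^{-1}$, so
$$w^{s+\Delta}=w^s\circ\tau,\qquad \tau=\pi\kappa^\Delta\pi^{-1}.\tag{4}$$
Given $\pi$, the sequence $w^s$ is uniform, so it is independent of $\tau$. The permutation $\tau$ is uniform among those whose cycles all have length $\ell=D/\gcd(\Delta,D)$.

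### A.1 Proof of Lemma 1

We may assume that $D$ is large and $g$ has mean zero. Decompose $g=\sum_\lambda g_\lambda$ into isotypic components under the symmetric group. By Young's rule, only partitions with at most four rows occur. Let $\chi_\lambda$ and $d_\lambda$ denote the character and dimension. Schur's lemma and (4) give
$$\operatorname{Cov}(g(w^s),g(w^{s+\Delta}))=\sum_{\lambda\ne(D)}\frac{\chi_\lambda(\kappa^\Delta)}{d_\lambda}\,\mathbb Eg_\lambda^2 .$$

For $\lambda=(D-1,1)$ the ratio is $-1/(D-1)$. Viewing $g$ as a function of the full draw order, Plancherel's formula gives
$$\mathbb Eg_\lambda^2=(D-1)\sum_{i,j}\big(\mathbb E[g\,\mathbf 1\{\text{draw $i$ is element $j$}\}]\big)^2 .$$
This equals $V_{\rm add}(g)$, by symmetry among elements of the same type.

It remains to show that $\epsilon_\lambda=\sum_{\Delta=1}^{D-1}|\chi_\lambda(\kappa^\Delta)|/d_\lambda$ is $O(1/D)$ for every other $\lambda$. We estimate this sum as Swanson does [14].

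The shapes $(D-2,2)$ and $(D-2,1,1)$ have dimension $\Theta(D^2)$. Their characters are $0$ and $1$ when $\ell>2$, and $D/2$ and $1-D/2$ when $\ell=2$. At most one $\Delta$ has $\ell=2$, so the claim holds for both.

The remaining shapes have $j=D-\lambda_1\ge3$, and satisfy $d_\lambda=\Omega(D^3)$:

- If $j\le D/3$, start the first row with $1,\dots,j$ and choose any $j$ other entries for the lower rows. This gives $d_\lambda\ge\binom{D-j}{j}\ge\binom{D-j}{3}$.
- If $j>D/3$, then $\lambda_2>D/9$. Since $\lambda$ contains $(\lambda_2,\lambda_2)$, its dimension is at least the $\lambda_2$-th Catalan number.

The Fomin–Lulov bound ([5]; Theorem 5 in [14]) states that, for a permutation with $d$ cycles of length $\ell$ and $D=d\ell$,
$$|\chi_\lambda|\le\frac{d!\,\ell^d}{(D!)^{1/\ell}}\,d_\lambda^{1/\ell}.$$
By Stirling's formula the prefactor is $O(\sqrt d\,D^{-1/(2\ell)})$. At most $\ell$ shifts have order $\ell$. So $\ell=2$ contributes $O(D^{-5/4})$ to $\epsilon_\lambda$, and each $\ell\ge3$ contributes $O(\sqrt{\ell D}\,D^{-3+3/\ell})=O(D^{-3/2})$. There are at most $2\sqrt D$ divisors of $D$, which proves the claim. ∎

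### A.2 Proof of Theorem 1

**Part 1.** Assume $g$ is increasing with mean zero. In (4), $\tau$ is now a uniform $D$-cycle.

For arrangements $w,w'$, form the digraph on the symbols with one edge $w_i\to w_i'$ for each $i$. Let $n_{xy}$ count its edges from $x$ to $y$. The $D$-cycles $\tau$ with $w\circ\tau=w'$ are exactly its Eulerian circuits, with edge $\tau(i)$ following edge $i$.

By the BEST and matrix-tree theorems [12, §5.6], the number of circuits is $\prod_x(n_x-1)!$ times the determinant of the Laplacian with one vertex deleted. If all three symbols occur, deleting $-$ gives
$$(n_O-n_{OO})(n_\times-n_{\times\times})-n_{O\times}n_{\times O}.\tag{5}$$
Define
$$u_i=\sum_{w:\,w_i=O}g(w),\qquad v_i=\sum_{w:\,w_i=\times}g(w),\qquad \mu_{ij}=\sum_{w:\,w_i=O,\ w_j=\times}g(w),$$
and let $\delta_{ij}=\mu_{ij}-\mu_{ji}$. Multiply (5) by $g(w)g(w')$ and sum over $w,w'$. This shows that the covariance is a positive multiple of
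$$\Gamma=\sum_{i<j}\delta_{ij}^2-n_\times\|u\|^2-n_O\|v\|^2 .$$

Fix $i<j$, and let $w^{ij}$ be $w$ with these two draws swapped. Sum $g(w)-g(w^{ij})\ge0$ over those $w$ with $(w_i,w_j)$ equal to $(O,\times)$, $(O,-)$ and $(-,\times)$ in turn. This gives
$$\delta_{ij}\ge0,\qquad u_i-u_j\ge\delta_{ij},\qquad v_j-v_i\ge\delta_{ij}.$$
Also $\sum_j\delta_{ij}=n_\times u_i-n_Ov_i$. Hence
$$
\begin{aligned}
\sum_{i<j}\delta_{ij}^2&\le\sum_{i<j}\delta_{ij}(u_i-u_j)=n_\times\|u\|^2-n_O\langle u,v\rangle,\\
\sum_{i<j}\delta_{ij}^2&\le\sum_{i<j}\delta_{ij}(v_j-v_i)=n_O\|v\|^2-n_\times\langle u,v\rangle.
\end{aligned}
$$
If $\|u\|\le\|v\|$, the first line and Cauchy–Schwarz give $\Gamma\le0$. Otherwise the second line does.

If only two symbols occur, the determinant is $n_x-n_{xx}$, and the covariance is minus a sum of squares. If only one occurs, $g$ is constant. For prime $D$, Part 1 applies to every pair of distinct shifts.

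**Part 2.** Let $N$ be the number of arrangements, and let $F_\Delta$ be the number fixed by $\kappa^\Delta$. Let $g$ indicate a sorted arrangement, in either direction. This statistic is monotone.

The sequence $w^s$ is independent of $\vec x$, and $w^s=w^{s+\Delta}$ exactly when $\kappa^\Delta$ fixes $\vec x$. So the covariance at lag $\Delta$ is $(F_\Delta-1)/N^2$. At $K=D$, the variance therefore exceeds $V(g)/D$ if $\sum_{\Delta=1}^{D-1}F_\Delta\ge D$.

Write $D=\ell d$ with $\ell$ the least prime factor, so that $d\ge3$. It suffices that $F_\Delta\ge2d$ at the $\ell-1$ nonzero multiples of $d$. Taking $n_O=n_\times=\ell$ gives $F_\Delta=d(d-1)\ge2d$.

If $D\ge10$, then $d\ge5$. Take instead $n_O=2\ell$, no neutral symbols, and $g=\mathbf 1\{m\ge n_\times\}$. Then $F_\Delta=\binom d2\ge2d$. ∎

## B Appendix: The Optimal Minner Estimators

### B.1 The form $\mathcal Q$

Put $\nu=1-\rho$, $\phi_k=1/q_k-1$ and $\mathcal D(b)=b^\top(I-G)b$. For $0<u\le v$, let $e(u,v)$ be the sequence with entries $v^{-1}(1-u/v)^k$. Its entries sum to $1/u$.

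Comparing generating functions with (2) gives
$$G_{jk}=\begin{cases}\rho\sum_{i\ge0}\mathbb P(\mathrm{Bin}(i,\rho)=j)\,\mathbb P(\mathrm{Bin}(i,\rho)=k),&\rho>0,\\[2pt] \int_0^\infty\mathbb P(\mathrm{Poi}(s)=j)\,\mathbb P(\mathrm{Poi}(s)=k)\,ds,&\rho=0.\end{cases}\tag{6}$$
So $G$ is positive semidefinite with nonnegative entries. Substitution in (2) also gives
$$Ge(u,v)=e(u,v+\nu u),\qquad \mathcal D(e(u,1))=\frac{\nu}{(2-u)(2-\rho u)}\le1.\tag{7}$$
Taking $v=1$ and $u\downarrow0$ shows that the rows of $G$ sum to 1. Hence $0\preceq G\preceq I$, and
$$\mathcal Q(b)\ge\sum_k\phi_kb_k^2+\mathcal D(b),\quad\text{with equality when }\gamma=1.\tag{8}$$

**Lemma 2.** For every integer $L\ge4r$,
$$\|b\|^2\le8\big(\lceil11L/\nu\rceil+1/\phi_L\big)\,\mathcal Q(b).$$

*Proof.* Let $n=\lceil11L/\nu\rceil$. The entries of $e(1/L,1)$ are at least $1/3$ for $k<L$. By (7), all entries of $G^ne(1/L,1)$ are at most $1/12$. Thus $\sum_{k<L}(G^n)_{jk}\le1/4$ for every $j$.

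Jensen's inequality and symmetry now give $\sum_{k<L}(G^nb)_k^2\le\|b\|^2/4$. Since $(1-x^n)^2\le n(1-x)$ on $[0,1]$, we also have $\|b-G^nb\|^2\le n\mathcal D(b)$. Therefore
$$\|b\|\le\tfrac12\|b\|+\sqrt{n\mathcal D(b)}+\Big(\sum_{k\ge L}b_k^2\Big)^{1/2}.$$
The sequence $\phi_k$ is nondecreasing, so (8) completes the proof. ∎

It follows that, for some $C=C(r,p,\rho)$,
$$\sum_kb_k^2/q_k\le\mathcal Q(b)+\|b\|^2\le C\mathcal Q(b).\tag{9}$$
Cauchy–Schwarz gives $(\sum b_k)^2\le(r/p)\sum b_k^2/q_k$. Hence $\mathcal Q$ is positive definite and $\mathcal E_r<\infty$.

### B.2 Passing to independent letters

In this subsection, $\mathbb E$ refers to independent letters $z_0,z_1,\dots$ with law $(\alpha_1,\alpha_2,\alpha_3)$. The functions of one letter
$$\psi_y=\frac{(\alpha_2,-\alpha_1,0)}{\sqrt{p\alpha_1\alpha_2}},\qquad \psi_m=\frac{(\alpha_3,\alpha_3,-p)}{\sqrt{p\alpha_3}}$$
form an orthonormal basis together with the constant 1. Put $\iota_y=p/(\alpha_1\alpha_2)$ and $\iota_m=p/\alpha_3$. Then $V_c/f^2\to p/\iota_c$ for $c\in\{y,m\}$.

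**Lemma 3.** Suppose that $\mathbb E_ag_D=0$, that $V(g_D)$ is bounded, and that $g_D(\zeta)\to g(\zeta)$ for each record $\zeta$. Let $b^c_k=\mathbb E[g\,\psi_c(z_k)]$. Then
$$\sum_c\sum_k(b_k^c)^2/q_k\le\liminf V(g_D),\tag{10}$$
$$V_{\rm add}(g_D)\to\sum_c(b^c)^\top Gb^c,\tag{11}$$
$$f\,\mathbb E_{a+1}g_D\to\sum_c\sqrt{\iota_c}\sum_kb^c_k.\tag{12}$$

*Proof.* A record with $T_x$ letters of type $x$ has probability $\prod_xn_x^{\underline{T_x}}/f^{\underline T}$, in falling factorial notation. This tends to $\prod_x\alpha_x^{T_x}$.

Before stopping, each letter is a success with conditional probability at least $(f_2-r)/f$. So $T$ has uniformly exponential tails. Truncating $T$ and applying Cauchy–Schwarz shows that
$$\mathbb E_a[g_DX_D]\to\mathbb E[gX]\quad\text{if }X_D(\zeta)\to X(\zeta)\text{ and }|X_D|=O(T).\tag{13}$$

*Proof of (10).* The variables $\mathbf 1\{k<T\}\psi_c(z_k)$ are orthogonal, with second moments $q_k$. On $\{T\le k\}$, the value of $g$ is determined before $z_k$ is drawn. Thus $b_k^c=\mathbb E[g\mathbf 1\{k<T\}\psi_c(z_k)]$. Bessel's inequality and Fatou's lemma give (10).

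*Proof of (11).* Let $H_{ik}$ be the probability that $z_k$ occurs at draw $i$. The columns of $H$ sum to 1 and its rows sum to $f/D$. So $G^D=(D/f)H^\top H$ is symmetric and stochastic, and has norm at most 1.

Let $\beta^D_{x,k}=\mathbb E_a[g_D\mathbf 1\{z_k=x\}]$. The positions of the zeros are independent of $z$, so
$$V_{\rm add}(g_D)=\frac{D-1}D\sum_{x=1}^3\frac f{n_x}(\beta_x^D)^\top G^D\beta_x^D.\tag{14}$$

We first show that $G^D\to G$ entrywise. Let $X_i$ count the nonzero draws before draw $i$, given that draw $i$ is nonzero. Then
$$G^D_{jk}=\sum_iH_{ij}\,\mathbb P(X_i=k)=\frac fD\sum_i\mathbb P(X_i=j)\,\mathbb P(X_i=k).$$
The mean draw of $z_j$ is $(j+1)(D+1)/(f+1)$. By Markov's inequality, the terms with $i>CD/f$ contribute $O((j+1)/C)$. On the remaining range, the hypergeometric variable $X_i$ is uniformly approximated by $\mathrm{Bin}(i-1,\rho)$ if $\rho>0$, and by $\mathrm{Poi}(if/D)$ if $\rho=0$. Letting $D\to\infty$ and then $C\to\infty$ gives (6).

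Next we show that $\beta_x^D$ converges in $\ell^2$. Write
$$\beta^D_{x,k}=\mathbb E_a\big[g_D\,\big(\mathbb P_a(z_k=x\mid\zeta)-n_x/f\big)\big].$$
By (13), each entry tends to $\mathbb E[g\mathbf 1\{z_k=x\}]$. The inner difference has absolute value at most 1 for $k<T$, and at most $T/(f-T)$ for $k\ge T$. Since $f-T\ge f_2-r$,
$$\sum_{k\ge k_0}(\beta_{x,k}^D)^2\le V(g_D)\Big(\mathbb E_a(T-k_0)_++\frac{\mathbb E_aT^2}{f_2-r}\Big).$$
This tends to zero as $D\to\infty$ and then $k_0\to\infty$.

We may therefore pass to the limit in (14). Changing the orthonormal basis from $\{\mathbf 1_x/\sqrt{\alpha_x}\}$ to $\{1,\psi_y,\psi_m\}$ gives (11), because $\mathbb Eg=0$ by (13).

*Proof of (12).* Increasing $a$ by one changes $(n_1,n_2,n_3,f)$ by $(1,-1,-1,-1)$. Once $a\ge r$, every record possible at $a+1$ is possible at $a$. The likelihood ratio is
$$\Lambda_D=\frac{n_1+1}{n_1+1-T_1}\Big(1-\frac{T_2}{n_2}\Big)\Big(1-\frac{T_3}{n_3}\Big)\frac f{f-T}.$$
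Each factor is $1+O(T/f)$, so $f(\Lambda_D-1)=O(T)$. Its pointwise limit is
$$\frac{T_1}{\alpha_1}-\frac{T_2}{\alpha_2}-\frac{T_3}{\alpha_3}+T=\sum_{k<T}\sum_c\sqrt{\iota_c}\,\psi_c(z_k).$$
Now apply (13). ∎

### B.3 Proof of Theorem 2

**Lower bound.** Consider
$$\frac{f^2(\mathbb E_{a+1}g_D-\mathbb E_ag_D)^2}{K\operatorname{Var}_a(\bar g_D)}.\tag{15}$$
The hypothesis forces $V(g_D)>0$, since every record possible at $a+1$ is possible at $a$. The ratio (15) is invariant under affine changes of $g_D$, so rescale $g_D$ to have mean 0 and variance 1.

Each record has positive limiting probability. Hence every subsequence has a further subsequence along which $g_D$ converges pointwise. Along it, Lemma 1, (10) and (11) show that the denominator tends to
$$1-\gamma\sum_c(b^c)^\top Gb^c\ge\sum_c\mathcal Q(b^c).$$
This limit is positive: it equals 1 if both $b^c$ vanish, and otherwise (9) applies.

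By (12), Cauchy–Schwarz and Definition 3, the limit of the numerator is at most
$$(\iota_y+\iota_m)\frac{r\mathcal E_r}p\sum_c\mathcal Q(b^c).$$
Since $(\iota_y+\iota_m)/p=\lim f^2/V_*$, the first bound follows. If $g_D$ does not distinguish types 1 and 2, then $b^y=0$ and $\iota_y$ drops out.

**Sharpness.** Take bounded weights $h$, put $b_k=q_kh_k$, and suppose $\sum b_k\ne0$. Define
$$U=\sum_kh_k\big(\omega Y_k+(1-\omega)M_k\big),\qquad W=\sum_kh_kW_k,\qquad g^*=a+\frac{U-aW}{\mathbb E_{a+1}W}.$$
The identities before (3) show that $g^*$ is unbiased at both $a$ and $a+1$. Both $\mathbb E_aW$ and $\mathbb E_{a+1}W$ tend to $p\sum b_k$.

The centered statistic $(U-aW)/f$ is $O(T)$ and converges pointwise to
$$\sum_{k<T}h_k\big(\theta_y\psi_y(z_k)+\theta_m\psi_m(z_k)\big),\qquad \theta_y=\frac{\omega p}{\sqrt{\iota_y}},\quad\theta_m=\frac{(1-\omega)p}{\sqrt{\iota_m}}.$$
Its variance tends to $(\theta_y^2+\theta_m^2)\sum b_k^2/q_k$, and its coefficients in Lemma 3 are $b^c=\theta_cb$. Lemma 1 and (11) give
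$$K\operatorname{Var}_a(\bar g^*)=(1+o(1))\big(\omega^2V_y+(1-\omega)^2V_m\big)\frac{\mathcal Q(b)}{p(\sum b_k)^2}.\tag{16}$$

Finitely supported sequences are dense in the norm $(\sum b_k^2/q_k)^{1/2}$, in which $\mathcal Q(b)$ and $\sum b_k$ are continuous. They therefore approach the supremum in Definition 3. Take $\omega=\lim V_m/(V_y+V_m)$ for the first bound and $\omega=0$ for the second. ∎

### B.4 Proof of Theorem 3

**Lemma 4.** Suppose $\gamma>0$, and let $g_D$ be statistics of the record with $|g_D|\le1$. For fixed $\varepsilon>0$,
$$\mathbb P_a(|\bar g_D-\mathbb E_ag_D|>\varepsilon)\le e^{-\Omega(f)}.$$

*Proof.* The mean draw of the $r$-th success is $r(D+1)/(f_2+1)$. So for some $i_0=O(D/f)$, the record is complete by draw $i_0$ with probability at least $1-\varepsilon/4$.

Let $g^\pm$ equal $g_D$ on this event and $\pm1$ off it. Then $g^-\le g_D\le g^+$, and each mean is within $\varepsilon/2$ of $\mathbb E_ag_D$.

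Condition on $\pi$, which leaves these means unchanged. Each position is among the first $i_0$ draws for at most $i_0$ shifts. Swapping two entries of $\vec x$ therefore changes $\bar g^\pm$ by at most $4i_0/K=O(1/f)$.

Reveal $\sigma$ on the $f$ elements of the union one at a time. The continuations after two possible values can be coupled by one swap, so the Doob martingale has increments $O(1/f)$. Azuma's inequality finishes the proof. ∎

Let $h$ and $\omega$ be the values in Section 3.2 at the true limiting parameters. By (9), the linear system has a unique solution, and this solution is continuous in the parameters nearby.

The sequence $b_k=q_kh_k$ satisfies $\sum b_k=\mathcal Q(b)>0$. It maximizes the quotient in Definition 3 among sequences supported on $k<R$. Let $\mathcal E_{r,R}$ be this restricted value. The density argument in B.3 gives $\mathcal E_{r,R}\uparrow\mathcal E_r$. By (16), it remains to prove
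$$\mathbb E_a(\hat a_R-\bar g^*)^2=o(f^2/K).\tag{17}$$

Consider the event that the pilot is within $\varepsilon f$ of $a$ and that, for all $k<R$,
$$|\bar W_k-pq_k|\le\varepsilon,\qquad|\bar Y_k-a\bar W_k|\le\varepsilon f,\qquad|\bar M_k-a\bar W_k|\le\varepsilon f.$$
By Lemma 4 it fails with probability $e^{-\Omega(f)}=o(1/K)$. Both $\hat a_R$ and $\bar g^*$ are $O(f)$, so failure contributes $o(f^2/K)$ to (17).

On the event, clipping is inactive for small $\varepsilon$. Continuity gives
$$|\hat a_R-\bar g^*|\le\delta\sum_{k<R}\big(|\bar Y_k-a\bar W_k|+|\bar M_k-a\bar W_k|\big),$$
where $\delta\to0$ as $D\to\infty$ and then $\varepsilon\to0$. By Lemma 1, each term has second moment $O(f^2/K)$. This proves (17). ∎

### B.5 Proof of Theorem 4

**Part 1.** Here $q_k=(1-p)^k$. Let $Q=\operatorname{diag}(q)$ and $B=Q^{1/2}GQ^{1/2}$. By (9), $\|\gamma B\|<1$. Substituting $b=Q^{1/2}\xi$ in Definition 3 gives
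$$\mathcal E_1=p\,\big\langle\sqrt q,(I-\gamma B)^{-1}\sqrt q\big\rangle=p\sum_{j\ge0}\gamma^j\,\mathbf 1^\top(QG)^jq .$$
We have $q=e(p,1)$ and $Qe(u,v)=e((1-p)u+pv,\,v)$. Together with (7), this gives $(QG)^jq=e(u_j,v_j)$, where
$$\binom{u_{j+1}}{v_{j+1}}=\begin{pmatrix}1-\rho p&p\\ \nu&1\end{pmatrix}\binom{u_j}{v_j},\qquad\binom{u_0}{v_0}=\binom p1 .$$
The matrix has trace $2-\rho p$ and determinant $1-p$, and $u_1=pA_1$. By Cayley–Hamilton, $u_j=pA_j$ for all $j$. The entries of $e(u_j,v_j)$ sum to $1/u_j$, which proves the formula.

**Part 2, $r=1$.** Define $\eta>0$ by $\cosh\eta=(2-\rho p)/(2\sqrt{1-p})$. Then $\eta\sim\sqrt{\nu p}$, and the recurrence gives
$$\frac1{A_j}=(1-p)^{-j/2}\frac{\sinh\eta}{\sinh((j+1)\eta)}.$$
For $j\le1/\eta$ this is $1/(j+1)+O(\eta)$. For larger $j$ it is $O(\eta e^{-j\eta/2})$. The sum is $\ln(1/\eta)+O(1)=\frac12\ln(1/p)+O(1)$.

**Part 2, $r\ge2$: lower estimate.** Take $b=e(u,1)$ with $u=p^{r/(r+1)}\ge p$. We have $1-q_k\le\binom krp^r$ and $q_k\ge(1-p)^k$, so
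$$\sum_k\phi_kb_k^2\le p^r\sum_k\binom kr(1-u)^k\le p^ru^{-r-1}=1 .$$
By (7) and (8), $\mathcal Q(b)\le2$. Since $\sum b_k=1/u$, we get $\mathcal E_r\ge p^{-(r-1)/(r+1)}/(2r)$.

**Part 2, $r\ge2$: upper estimate.** For $k\ge4r$ and $i\le2r-2$, the ratio of the $\mathrm{Bin}(k,p)$ probabilities at $i+1$ and $i$ is at least $kp/(4r)$. Comparing the probabilities at $i+r$ and $i$ for each $i<r$ gives $\phi_k\ge(kp/(4r))^r$.

Let $L=\lceil4rp^{-r/(r+1)}\rceil$. Then $1/\phi_k\le L(L/k)^r$ for $k\ge L$. Cauchy–Schwarz, Lemma 2 and (8) yield
$$\Big(\sum_kb_k\Big)^2\le2L\|b\|^2+2\Big(\sum_{k\ge L}\frac1{\phi_k}\Big)\sum_k\phi_kb_k^2=O(L^2)\,\mathcal Q(b).$$
Hence $\mathcal E_r=O(pL^2)=O(p^{-(r-1)/(r+1)})$.

**Part 3.** Since $G\preceq I$ and $q_k\le1$,
$$\mathcal Q(b)\ge(1-\gamma)\sum_kb_k^2/q_k\ge(1-\gamma)\frac pr\Big(\sum_kb_k\Big)^2 .\qquad∎$$

### B.6 Proof of Corollary 1

The estimator is (3) with $r=1$, $\omega=1$ and $h_k=1/(k+L)$. These weights are deterministic and converge uniformly, so (16) holds for them. The statistics $W$ and $(U-aW)/f$ are bounded. Applying Lemma 4 to $W$, as in the proof of (17), shows that (16) also gives $K$ times the mean square error.

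Thus $\mathcal E'=p\Sigma^2/\mathcal Q(b)$, where $b_k=(1-p)^k/(k+L)$ and $\Sigma=\sum b_k$. Here $L$ now denotes its limit, which satisfies $(1-p)/p\le L^2\le1/p$. Splitting the sum at $k=1/p$ gives $\Sigma=\frac12\ln(1/p)+O(1)$.

Since $1-q_k\le pk$,
$$\sum_k\phi_kb_k^2=\sum_k\frac{q_k(1-q_k)}{(k+L)^2}\le p\Sigma .$$
Also $b_k=\int_0^\infty e^{-Ls}\big((1-p)e^{-s}\big)^k\,ds$. So $b$ is a mixture of sequences $e(u,1)$ with total mass $1/L$. As $\sqrt{\mathcal D}$ is a seminorm, (7) gives $\mathcal D(b)\le1/L^2\le2p$ for $p\le1/2$.

By (8), $\mathcal E'\ge\Sigma^2/(\Sigma+2)\ge\Sigma-2$. The matching upper bound is $\mathcal E'\le\mathcal E_1$. ∎
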